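# Social Learning When Agents Talk About Different Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial information model of Bordignon, Matta and Sayed, all agents transmit their belief about one common hypothesis, and the recipients spread the remaining mass uniformly. This work asks what happens when each agent has its own fixed topic. With three or more hypotheses, a single off-topic agent eliminates certainty: the beliefs approach a stationary process, however informative the data are. We give a necessary and sufficient condition, involving no likelihoods, for the true hypothesis to be protected against rejection. The condition always holds when nobody talks about the truth. For strongly self-aware agents, we determine the limiting beliefs and all rejection exponents, outside one tie case. The results show that truth sharing can backfire: a network that identifies the truth can be made to reject it unanimously by letting two agents talk about it.

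## I. Introduction

In non-Bayesian social learning, networked agents alternate between updating their beliefs with private data and pooling them with the beliefs of their neighbors. When whole belief vectors are exchanged over a strongly-connected network, global identifiability suffices for learning the truth [2], [3].

Bordignon, Matta and Sayed [1] restricted the exchange to the belief about one *transmitted hypothesis*, with the missing entries filled in uniformly. Under mild conditions, they proved that a true transmitted hypothesis is accepted with certainty, while a false one may be either rejected or accepted. Later work replaced uniform filling by rules that use the recipient's own belief, for a common topic that is fixed [4] or random [5]. Random topics, possibly drawn independently by the agents, were considered for a min-rule in [6], where each hypothesis is eventually transmitted by every agent.

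The analysis in [1] depends on all agents discussing the same hypothesis. Yet one reviewer may always write about one brand, and another about its competitor. We therefore ask: *what does the network learn if each agent keeps to its own topic?* To our knowledge, this question has not been studied. The problem no longer reduces to a test of one hypothesis against its complement, and the belief recursion is nonlinear. Our answer has three parts.

1. No hypothesis is ever accepted or rejected with certainty. The beliefs reach a steady state (Theorem 1).
2. The topics and the graph determine exactly whether some likelihood model can make the steady-state belief in the truth arbitrarily small (Theorem 2).
3. As the self-weights approach one, a regime in which the simulations of [1] indicate less mislearning, the steady state becomes deterministic. We identify its limit and characterize learning and mislearning (Theorem 3).

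Several ideas in the proofs come from other settings. The log-belief update is a convex monotone homogeneous map, a class studied in [7], [8]. The steady state is built by backward iteration [9]. Theorem 3 is a nonlinear, randomly forced analogue of entropy selection at zero temperature [10], [11]. Steady-state beliefs also occur in adaptive social learning [12], where forgetting is introduced by design.

*Notation:* We write $\|x\|$ for the maximum norm and $\operatorname{osc}x=\max x-\min x$. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry. The symbol $o_p(1)$ denotes a term vanishing in probability.

## II. Background

### A. Inference Problem

There are $K\ge2$ agents and a set of hypotheses $\Theta=\{1,\dots,H\}$ containing the true state $\theta_0$. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta_0)$. The signal profiles are i.i.d. over time and may be dependent across agents. The belief of agent $k$ is a probability vector $\mu_{k,i}$ on $\Theta$. Let
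$$d_k(\theta)=D_{\rm KL}\big(L_k(\cdot|\theta_0)\,\|\,L_k(\cdot|\theta)\big),\qquad \Theta_k=\{\theta:d_k(\theta)=0\}.$$
Thus $\Theta_k$ contains the hypotheses that agent $k$ cannot distinguish from the truth. We retain the two basic conditions of [1].

**Assumption 1 (Regularity).** For each agent, the KL divergence between any two likelihoods is finite, and all initial beliefs are positive.

### B. Network Model

Agent $k$ assigns weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The network is strongly connected, meaning that $A=[a_{\ell k}]$ is irreducible and has a positive diagonal entry.

## III. Partial Information Sharing with Individual Topics

### A. Learning Strategies

Each agent $k$ has a fixed *topic* $t_k\in\Theta$ and transmits only its belief about $t_k$. The updates are
$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\tag{1}$$
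$$\widehat\psi_{\ell,i}(\theta)=\begin{cases}\psi_{\ell,i}(t_\ell),&\theta=t_\ell,\\ \big(1-\psi_{\ell,i}(t_\ell)\big)/(H-1),&\theta\ne t_\ell,\end{cases}\tag{2}$$
$$\mu_{k,i}(\theta)\propto\psi_{k,i}(\theta)^{1-\varepsilon_k}\prod_\ell\widehat\psi_{\ell,i}(\theta)^{\varepsilon_kb_{\ell k}}.\tag{3}$$
This covers both strategies of [1].

- *Without self-awareness*, $\varepsilon_k=1$ and $b_{\ell k}=a_{\ell k}$.
- *With self-awareness*, $\varepsilon_k=1-a_{kk}$, $b_{kk}=0$, and $b_{\ell k}=a_{\ell k}/\varepsilon_k$ for $\ell\ne k$.

In both cases $B=[b_{\ell k}]$ is irreducible and left-stochastic. Let $v>0$ satisfy $Bv=v$ and $\sum_kv_k=1$. We write $v(\mathcal I)=\sum_{k\in\mathcal I}v_k$ and $\mathcal N_k=\{\ell:b_{\ell k}>0\}$.

For $H=2$ the messages reveal the full beliefs, and equal topics are treated in [1]. We study all remaining cases.

**Assumption 2 (Different Topics).** We have $H\ge3$, and the topics are not all equal.

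Assumptions 1 and 2 are in force throughout.

### B. True and False Cells

The topic of agent $k$ splits $\Theta$ into two *cells*, $\{t_k\}$ and $\Theta\setminus\{t_k\}$. Let $C_k(\theta)$ be the cell containing $\theta$. We call $T_k=C_k(\theta_0)$ the true cell and $F_k=\Theta\setminus T_k$ the false cell.

Agent $k$ is *exposed* to the topics $t_\ell$ with $\ell\in\mathcal N_k\cup\{k\}$. A topic is *false* if it differs from $\theta_0$. We denote by $\mathcal G=\{k:t_k=\theta_0\}$ the set of *truth sharers*, and by $\partial\mathcal G$ the set of truth sharers exposed to a false topic.

## IV. Performance Analysis

### A. Loss of Certainty

**Theorem 1 (Steady-State Beliefs).** *Extend the signals to all $i\in\mathbb Z$. For either strategy, there is a stationary ergodic belief process $\{\bar\mu_{k,i}\}$, with $\mathbb E\log(1/\bar\mu_{k,i}(\theta))<\infty$, such that for any positive initial beliefs and all $k,\theta$,*
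$$\log\mu_{k,i}(\theta)-\log\bar\mu_{k,i}(\theta)\longrightarrow0$$
*almost surely and exponentially fast. In particular, almost surely no belief component converges to $0$ or $1$.*

*Proof:* See Appendix A.

All the almost-sure limits in Theorems 1–4 of [1] therefore disappear when one agent changes topic. The reason is that uniform filling ties together the hypotheses in a cell, and two different topics tie together all of $\Theta$. In Aumann's terminology [13], the agents' partitions have a trivial meet. From now on we write $\bar\mu_k=\bar\mu_{k,0}$.

### B. Protection of the True Hypothesis

Although the truth is never discarded completely, its steady-state belief might be very small. The next condition determines when this can happen.

**Definition 1 (Safe Topics).** The topic assignment is *safe* if some agent is exposed to two different false topics, or if $v(\partial\mathcal G)>v(\mathcal G^c)$.

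**Theorem 2 (Safety Dichotomy).** *Consider either strategy, with any fixed combination matrix.*

1. *If the assignment is safe, there is a finite $\Gamma$, depending only on $B$, $H$, $\theta_0$ and the topics, such that for every likelihood model and every $k$,*
$$\mathbb E\big[1/\bar\mu_k(\theta_0)\big]\le\Gamma.$$
2. *Otherwise, for every $\beta\in(0,1)$ there is a likelihood model, with binary signals and $\Theta_k=\{\theta_0\}$ for all $k$, such that*
$$\mathbb P\big(\bar\mu_k(\theta_0)<\beta\text{ for all }k\big)>1-\beta.$$

*Proof:* See Appendix B.

In the safe case, the set $\{\theta:\bar\mu_k(\theta)>\beta\}$ contains the truth with probability at least $1-\Gamma\beta$, whatever the likelihoods. In the unsafe case, the whole network can be deceived even though each agent would learn in isolation.

If nobody shares the truth, some link joins two different false topics, so the assignment is safe. Hence the mislearning found in [1] under a common false topic is removed by giving one agent another false topic. Likewise, exposing one agent to three topics makes the assignment safe for every $\theta_0$.

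A large number of truth sharers does not guarantee safety, because only those who listen to a false topic count in $v(\partial\mathcal G)$.

### C. Learning and Mislearning under Strong Self-Awareness

We now fix the likelihoods and $B$, and consider self-aware agents with $a_{kk}=1-\varepsilon$ as $\varepsilon\to0$. Two mechanisms determine the outcome.

*1) Elimination.* In round $0$, each agent $k$ deletes the hypotheses outside $\Theta_k$. In each later round, it deletes $\theta$ if some $\ell\in\mathcal N_k$ has already deleted the entire cell $C_\ell(\theta)$. This is a form of constraint propagation [14]. Let $V_k$ be the set that agent $k$ never deletes. It always contains $\theta_0$.

*2) Competition between sides.* For a *side* $X\in\{T,F\}$, define its *core* and *score* by
$$X_k^\circ=\Theta_k\cap X_k\cap\bigcap_{\ell\in\mathcal N_k}X_\ell,\qquad g_X=\sum_kv_k\log\frac{|X_k^\circ|}{|X_k|}\in[-\infty,0].$$
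The score measures dilution: uniform filling divides the mass of a cell among $|X_k|$ hypotheses, while only $|X_k^\circ|$ of them sustain it. Since $\theta_0\in T_k^\circ$, the score $g_T$ is finite.

**Definition 2 (Prevailing Side).** A side $Y$ is *sealed* if $Y_k^\circ=\Theta_k\cap Y_k$ for all $k$. A side $X$ *prevails* if the other side $Y$ is sealed and $g_X>g_Y>-\infty$. We set $S_k=X_k^\circ$ if $X$ prevails, and $S_k=V_k$ if neither side prevails.

**Assumption 3 (No Tie).** If one of the sides is sealed, then $g_T\ne g_F$.

For vectors indexed by the pairs $(k,\theta)$, define
$$(\mathcal Mu)_k(\theta)=\sum_\ell b_{\ell k}\min_{\tau\in C_\ell(\theta)}u_\ell(\tau).$$
A family such as $S=(S_k)$ is identified with the set $\{(k,\theta):\theta\in S_k\}$.

**Theorem 3 (Limiting Beliefs and Rejection Exponents).** *Under Assumption 3, the following limits hold in probability as $\varepsilon\to0$.*

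1. *We have $\bar\mu_k\to\nu_k$, where $(\nu_k)$ is the unique family of probability vectors with supports $(S_k)$ satisfying*
$$\nu_k(\theta)\propto\prod_{\ell\in\mathcal N_k}\widehat\nu_\ell(\theta)^{b_{\ell k}},\qquad\theta\in S_k.\tag{4}$$
*Here $\widehat\nu_\ell$ is formed as in (2). If a side prevails, $\nu_k$ is uniform on $S_k$.*

2. *We have $\varepsilon\log(1/\bar\mu_k(\theta))\to u_k(\theta)$, where $u$ is the largest vector satisfying*
$$u=0\text{ on }S,\qquad u\le d+\mathcal Mu.\tag{5}$$
*This vector is strictly positive outside $S$. If $X$ prevails over $Y$ and $f_k(\theta)=\sum_{\ell:\theta\in X_\ell}b_{\ell k}$, then*
$$u_k(\theta)=d_k(\theta)+(1-f_k(\theta))u^\star,\qquad u^\star=\min_{\substack{k,\ \theta\in Y_k\\ f_k(\theta)>0}}\frac{d_k(\theta)}{f_k(\theta)}.\tag{6}$$

*Proof:* See Appendix C.

Agent $k$ thus learns the truth in the limit exactly when $S_k=\{\theta_0\}$. The truth is rejected exactly when $F$ prevails, and then every agent rejects it, with exponent $u^\star$. In a simple class of problems this becomes a vote.

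**Corollary 1 (Majority Rule).** *Suppose that $\Theta_k=\{\theta_0,\theta_k\}$ with $\theta_k\ne\theta_0$, and that no agent $k$ is exposed to a false topic other than $\theta_k$. Then, for all $k$, in probability as $\varepsilon\to0$,*
$$\bar\mu_k(\theta_0)\to1\ \text{ if }v(\mathcal G)>\tfrac12,\qquad \bar\mu_k(\theta_k)\to1\ \text{ if }v(\mathcal G)<\tfrac12.$$

*Proof:* Here $T_k^\circ=\{\theta_0\}$ and $F_k^\circ=\{\theta_k\}$, so both sides are sealed. The scores are $g_T=-v(\mathcal G^c)\log(H-1)$ and $g_F=-v(\mathcal G)\log(H-1)$. ∎

## V. Illustrative Example

Let $\Theta=\{1,2,3\}$ and $\theta_0=1$. Place $K\ge5$ self-aware agents on a directed ring, where agent $k$ listens to $k-1$ and agent $1$ listens to $K$. Take $\Theta_k=\{1,2\}$ for $k<K$ and $\Theta_K=\{1,3\}$. The likelihoods are unit-variance Gaussians, with mean $0$ on $\Theta_k$ and mean $1$ otherwise. The problem is globally identifiable. Let $\varepsilon\to0$.

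*1) Nobody shares the truth.* Give topic $3$ to agent $K-1$ and topic $2$ to all others. Agent $K$ deletes hypothesis $3$ in round $1$, and the deletion of hypothesis $2$ travels around the ring. Thus $V_k=\{1\}$ for all $k$. Since $g_F=-\infty$, **every agent learns the truth**.

*2) Two agents share the truth.* Now switch agents $K-1$ and $K$ to topic $1$. Corollary 1 applies with $v(\mathcal G)=2/K$, so **every agent rejects the truth**. Agent $K$ accepts hypothesis $3$, and all others accept hypothesis $2$. By (6),
$$\bar\mu_k(1)=\exp\left\{-\frac{1/2+o_p(1)}{\varepsilon}\right\}.$$

*3) More agents share the truth.* If the last $m$ agents have topic $1$ and the others topic $2$, with $2\le m<K$, the truth is rejected for $m<K/2$ and learned for $m>K/2$.

For intuition, follow the odds against the truth around the ring. A message about hypothesis $1$ has its complementary mass split between $2$ and $3$. The recipient's data remove one of these, which halves the odds. A message about hypothesis $2$ has its complementary mass split between $1$ and $3$. The data remove $3$, which doubles the odds. A full turn multiplies them by $2^{K-2m}$.

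## VI. Concluding Remarks

Under uniform filling, certainty requires a common topic. With different topics, the beliefs reach a steady state, and a condition on the topics and the graph decides whether the truth is protected. Strong self-awareness can restore near-certainty, but the outcome may be false, and this requires some agents to be sharing the truth.

We have not treated the tie excluded by Assumption 3, and we have no closed form for the steady-state law at fixed weights. Fixed individual topics under the memory-aware rule of [4] would require other tools, since that update is not monotone.

## Appendix A: Proof of Theorem 1

Let $\lambda_{k,i}(\theta)=\log[L_k(\xi_{k,i}|\theta)/L_k(\xi_{k,i}|\theta_0)]$. The vectors $\lambda_i$ are i.i.d. and integrable, with mean $-d$. Moreover, $\mathbb Ee^{\lambda_{k,i}(\theta)}=1$, and $\lambda_{k,i}=0$ on $\Theta_k$. Define
$$m_\ell(y;C)=\log\Big(\frac1{|C|}\sum_{\tau\in C}e^{y_\ell(\tau)}\Big),\qquad R(y)_k(\theta)=\sum_{\ell\in\mathcal N_k} b_{\ell k}\,m_\ell(y;C_\ell(\theta)),\tag{7}$$
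and $G(y)_k=(1-\varepsilon_k)y_k+\varepsilon_kR(y)_k$. Starting from $x_0=\log\mu_0$, set
$$y_i=x_{i-1}+\lambda_i,\qquad x_i=G(y_i).\tag{8}$$
By (1)–(3), $\psi_{k,i}\propto e^{y_{k,i}}$ and $\mu_{k,i}\propto e^{x_{k,i}}$.

The maps $R$ and $G$ are monotone and convex, vanish at $0$, and commute with adding a scalar. Their Jacobians are row-stochastic. With $P=\nabla G(0)$, convexity and direct differentiation give
$$Py\le G(y)\le\max y,\qquad\nabla G(y)\ge e^{-\operatorname{osc}y}P.\tag{9}$$

The matrix $\nabla R(0)$ permits the transition $(k,\theta)\to(\ell,\tau)$ whenever $\ell\in\mathcal N_k$ and $\tau\in C_\ell(\theta)$. One can therefore reach any agent without changing $\theta$, and move within that agent's cell on arrival. For topics $t\ne t'$, the cells $\Theta\setminus\{t\}$ and $\Theta\setminus\{t'\}$ cover $\Theta$, and they intersect because $H\ge3$. Hence $\nabla R(0)$ and $P$ are irreducible.

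Since some $a_{kk}>0$, the matrix $P$ is primitive. Fix $n$ and $\delta\in(0,1)$ such that all entries of $P^n$ are at least $\delta$.

**Lemma 1 (Bounded Oscillation).** *A trajectory of (8) started at time $i_0$ satisfies*
$$\operatorname{osc}x_i\le\operatorname{osc}x_{i_0}+Z_i,\qquad Z_i=2\sum_{j\ge0}(1-\delta)^{\lfloor j/n\rfloor}\|\lambda_{i-j}\|,$$
*where $\mathbb EZ_i=2n\,\mathbb E\|\lambda_0\|/\delta$. If $\varepsilon_k\equiv\varepsilon\to0$, one can choose $n,\delta$ so that the variables $\varepsilon Z_i$ are uniformly integrable.*

*Proof:* Put $\Sigma=\sum_{j=i-n+1}^i\|\lambda_j\|$. By (9), $P^nx_{i-n}-\Sigma\le x_i\le\max x_{i-n}+\Sigma$. Also $P^nx\ge\delta\max x+(1-\delta)\min x$. Therefore
$$\operatorname{osc}x_i\le(1-\delta)\operatorname{osc}x_{i-n}+2\Sigma.$$
Iterate this bound, using $\operatorname{osc}x_j\le\operatorname{osc}x_{j-1}+2\|\lambda_j\|$ for the incomplete block.

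For the last claim, take $n=\lceil1/\varepsilon\rceil$. Then $P^n\to\exp(\nabla R(0)-I)$, which has positive entries, so $\delta$ can be kept fixed. The variable $\varepsilon Z_i$ is then a nonnegative combination of copies of $\|\lambda_0\|$ with total weight at most $4/\delta$. ∎

*Proof of Theorem 1:* Consider two trajectories driven by the same signals, each started with oscillation at most $c$. By Lemma 1, both $\operatorname{osc}y_j$ and $\operatorname{osc}y_j'$ are at most $O_j=c+Z_{j-1}+2\|\lambda_j\|$.

Integrating the Jacobian along the segment between $y_j$ and $y'_j$ gives $x_j-x_j'=P_j(x_{j-1}-x'_{j-1})$, where $P_j\ge e^{-O_j}P$ is stochastic. Thus $\operatorname{osc}(x_j-x'_j)$ never increases, and over a block of $n$ steps it is multiplied by at most
$$1-\delta\exp\Big(-\sum_{j\in\text{block}}O_j\Big).$$
Over consecutive blocks, the logarithms of these factors are bounded, strictly negative, stationary and ergodic. Their products therefore vanish exponentially fast almost surely, both forward and backward in time.

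Start $x^{(m)}$ from $0$ at time $-m$. For $m'\ge m$, the difference $x^{(m')}-x^{(m)}$ has oscillation at most $Z_{-m}$ at time $-m$. By integrability and the Borel–Cantelli lemma, $Z_{-m}=o(m)$ almost surely. Hence $x_i^{(m)}$ is Cauchy modulo scalars.

Its limit $\bar x_i$ is a fixed measurable function of $(\lambda_i,\lambda_{i-1},\dots)$, so it is stationary and ergodic. It solves (8) modulo scalars and satisfies $\operatorname{osc}\bar x_i\le Z_i$. Forward contraction shows that $\operatorname{osc}(x_i-\bar x_i)\to0$ exponentially fast for any $x_0$.

Set $\bar\mu_{k,i}\propto e^{\bar x_{k,i}}$. Then $\log(1/\bar\mu_{k,i}(\theta))\le\log H+Z_i$. By the ergodic theorem, the time averages of $\mu_{k,i}(\theta)$ converge to $\mathbb E\bar\mu_k(\theta)\in(0,1)$, which gives the last claim. ∎

These arguments apply to any i.i.d. integrable input $\lambda_i$, including a constant one.

## Appendix B: Proof of Theorem 2

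For $\rho\in\mathbb R^K$, define
$$(Q\rho)_k(\theta)=\sum_{\ell:\theta\in F_\ell}b_{\ell k}\rho_\ell,\qquad\Phi_k(\rho)=\log\Big(\frac{|T_k|}{|F_k|}\sum_{\theta\in F_k}e^{(Q\rho)_k(\theta)}\Big).$$
With $r_\ell(y)=m_\ell(y;F_\ell)-m_\ell(y;T_\ell)$, we have
$$R(y)_k(\theta)-R(y)_k(\theta_0)=(Qr(y))_k(\theta).\tag{10}$$

Let $I_k=F_k\cap\bigcap_{\ell\in\mathcal N_k}F_\ell$ and $c_k=\log(|I_k||T_k|/|F_k|)$. If $k$ is exposed to two false topics, then $c_k=-\infty$. Otherwise,
$$c_k=\begin{cases}\log(H-1),&k\notin\mathcal G,\\-\log(H-1),&k\in\partial\mathcal G,\\0,&k\in\mathcal G\setminus\partial\mathcal G.\end{cases}$$
Safety is therefore equivalent to $v^\top c<0$. We also use that the range of $I-B^\top$ is $v^\perp$, and that its kernel consists of the constant vectors.

*Part 1.* Choose a finite vector $c'>c$ with $v^\top c'=0$, and solve $\chi=c'+B^\top\chi$. As $M\to\infty$, only the hypotheses in $I_k$ contribute to the limit
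$$\Phi_k(\chi+M)-M\longrightarrow c_k+(B^\top\chi)_k<\chi_k.$$
For large $M$, the vector $\rho=\chi+M$ thus satisfies $\rho\ge0$ and $\Phi(\rho)\le\rho$. It does not depend on the likelihoods.

Start from uniform beliefs and put $q_{k,i}(\theta)=x_{k,i}(\theta)-x_{k,i}(\theta_0)$. We claim that
$$\mathbb Ee^{q_{k,i}(\theta)}\le e^{(Q\rho)_k(\theta)}\qquad\text{for all }k,\theta,i.\tag{11}$$
This holds at $i=0$. Assume it holds at $i-1$. Keeping only $\theta_0$ in the sum over $T_\ell$ gives
$$e^{r_\ell(y_i)}\le\frac{|T_\ell|}{|F_\ell|}\sum_{\theta\in F_\ell}e^{q_{\ell,i-1}(\theta)+\lambda_{\ell,i}(\theta)}.$$
Since $\lambda_i$ is independent of the past, $\mathbb Ee^{r_\ell(y_i)}\le e^{\Phi_\ell(\rho)}\le e^{\rho_\ell}$. By (10),
$$q_{k,i}(\theta)=(1-\varepsilon_k)\big(q_{k,i-1}(\theta)+\lambda_{k,i}(\theta)\big)+\varepsilon_k(Qr(y_i))_k(\theta).$$
The weights $1-\varepsilon_k$ and $\varepsilon_kb_{\ell k}$ appearing here sum to at most one, so Hölder's inequality proves (11) at time $i$.

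Sum (11) over $\theta$. Theorem 1 gives convergence in distribution to $\bar\mu_k$, so Fatou's lemma yields the claim with $\Gamma=\max_k\sum_\theta e^{(Q\rho)_k(\theta)}$.

*Part 2.* Now $v^\top c\ge0$, so every $I_k$ is nonempty. By Assumption 2 and strong connectivity, $\mathcal G$ and $\partial\mathcal G$ are nonempty.

First use the constant input with $\lambda_k=-D$ on $T_k\setminus\{\theta_0\}$ and $\lambda_k=0$ elsewhere, where $D>0$. By Appendix A, all trajectories converge modulo scalars to a vector $x$ with $G(y)=x+\gamma$, where $y=x+\lambda$ and $\gamma$ is a scalar. Since $\lambda\le0$, (9) gives $\gamma\le0$. Rearranging,
$$y_k=R(y)_k+(\lambda_k-\gamma)/\varepsilon_k.\tag{12}$$

We show that every entry of $r=r(y)$ tends to infinity with $D$. Write $m^{(X)}_k=m_k(y;X_k)$. Evaluating (12) at $\theta_0$ and at an element of $I_k$ gives
$$m^{(X)}-B^\top m^{(X)}\ge-\log H,\qquad X\in\{T,F\}.$$
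The left side has $v$-average zero, so it is bounded uniformly in $D$. Consequently $\operatorname{osc}m^{(X)}$, and hence $\operatorname{osc}r$, are bounded uniformly in $D$.

By (10) and (12),
$$r_k=\Phi_k(r)-\log\Big(1+\sum_{\tau\in T_k\setminus\{\theta_0\}}e^{(Qr)_k(\tau)-D/\varepsilon_k}\Big).\tag{13}$$
Suppose $r\le M$ for a fixed $M\ge0$. The logarithm in (13) is then at most $He^{M-D}$. Moreover, $\Phi_k(r)\ge c_k+(B^\top r)_k$.

For $k\in\partial\mathcal G$, the set $I_k$ is a singleton and $F_k$ contains another hypothesis $\theta$. This hypothesis satisfies $(Qr)_k(\theta)\ge(B^\top r)_k-M$, which improves the bound on $\Phi_k(r)$ by $\log(1+e^{-M})$. Averaging (13) with weights $v$ gives
$$0\ge v^\top c+v(\partial\mathcal G)\log(1+e^{-M})-He^{M-D},$$
which fails for large $D$. Thus $\max r\to\infty$, and so $\min r\to\infty$.

For $\theta\in I_k$, we have $x_k(\theta)-x_k(\theta_0)=(B^\top r)_k$. Fix $D$ so large that the beliefs defined by $x$ all give $\theta_0$ mass less than $\beta/2$.

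It remains to approximate this input by likelihoods. Take independent signals in $\{0,1\}$ with
$$L_k(0|\theta_0)=1-p,\qquad L_k(0|\theta)=(1-p)e^{\lambda_k(\theta)-p\theta}\quad(\theta\ne\theta_0).$$
For small $p>0$, each agent's likelihoods are distinct and have full support. For $\theta\neq\theta_0$, the log-likelihood ratio equals $\lambda_k(\theta)-p\theta$ with probability $1-p$, and otherwise lies in $[0,\log(1/p)]$. The inputs therefore converge to $\lambda$ in $L^1$ as $p\to0$.

By Lemma 1, the steady-state laws modulo scalars are tight. Every weak limit is invariant under the continuous map $G(\cdot+\lambda)$. All orbits of that map converge to $x$, so the limit is the point mass at $x$. Taking $p$ small completes the proof. ∎

## Appendix C: Proof of Theorem 3

For a set of pairs $\mathcal D$, let $R_{\mathcal D}$ be the map (7) with each sum over $C$ restricted to $C\cap\mathcal D_\ell$, keeping the factor $1/|C|$. It is a finite map on $\mathbb R^{\mathcal D}$ when $\mathcal D$ is $V$, a core with finite score, or a union of such cores.

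Solutions of (4) correspond to solutions of
$$R_S(h)=h+g,\qquad h\in\mathbb R^S,\ g\in\mathbb R.\tag{14}$$
Indeed, (14) implies (4) for $\nu_k\propto e^{h_k}$. Conversely, (4) says that $R_S(\log\nu)_k=\log\nu_k+\zeta_k$ for scalars $\zeta_k$. Put $g=v^\top\zeta$, solve $a-B^\top a=\zeta-g$, and take $h_k=\log\nu_k+a_k$.

On a core $X^\circ$ with finite score, (4) has exactly the uniform solution. For it, $\zeta_k=\log|X_k^\circ|-\sum_\ell b_{\ell k}\log|X_\ell|$, so $g=g_X$. We denote a corresponding solution of (14) by $h^{(X)}$.

**Lemma 2 (Limiting Equation).** *Equation (14) has a solution. For any solution, the stochastic matrix $J=\nabla R_S(h)$ has a single recurrent class.*

*Proof:* If $X$ prevails, existence was just shown. The matrix $J$ is irreducible, since it permits every transition from $X_k^\circ$ to $X^\circ_\ell$ with $\ell\in\mathcal N_k$. Suppose from now on that neither side prevails, so $S=V$.

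*Existence.* For $\alpha\in(0,1)$, let $h^\alpha$ be the fixed point of the contraction $\alpha R_V$. Since $-\log H\le R_V(0)\le0$,
$$-\log H\le R_V(h^\alpha)-h^\alpha=\frac{1-\alpha}{\alpha}h^\alpha\le0.$$
If $\operatorname{osc}h^\alpha$ is bounded along some sequence $\alpha\to1$, a subsequential limit of $h^\alpha-\max h^\alpha$ solves (14).

Otherwise, a subsequence of $(h^\alpha-\max h^\alpha)/\operatorname{osc}h^\alpha$ converges to a vector $w$ with maximum $0$ and minimum $-1$, satisfying
$$w_k(\theta)=\sum_{\ell\in\mathcal N_k} b_{\ell k}\max_{\tau\in C_\ell(\theta)\cap V_\ell}w_\ell(\tau).$$
Call each maximum on the right the *value* of the cell. If $w_k(\theta)$ equals $0$ or $-1$, all the cells on the right have that same value. By strong connectivity, every agent has a cell of value $0$ and a cell of value $-1$. In particular, no cell is entirely deleted, so $V_k=\Theta_k$.

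The values $a_k$ of the true cells satisfy $a_k\ge w_k(\theta_0)=(B^\top a)_k$. Averaging with $v$ forces equality, so $a$ is constant. Thus one side $X$ has value $0$ at every agent, and the other side $Y$ has value $-1$. It follows that $w_k(\theta)=-\sum_{\ell:\theta\in Y_\ell}b_{\ell k}$. Hence $Y$ is sealed and both scores are finite. Since $X$ does not prevail, Assumption 3 gives $g_X<g_Y$.

Let $m_k^{(X)}$ denote $m_k(h^\alpha;X_k)$ with the sum restricted to $V_k$. On $X_k^\circ$, the entries of $h^\alpha_k$ equal $\alpha(B^\top m^{(X)})_k$. The other entries in $X_k\cap V_k$ are smaller by amounts tending to infinity. Therefore
$$m_k^{(X)}=\log(|X_k^\circ|/|X_k|)+\alpha(B^\top m^{(X)})_k+o(1).$$
The same relation holds for $Y$. Subtracting and averaging,
$$(1-\alpha)\,v^\top(m^{(X)}-m^{(Y)})=g_X-g_Y+o(1).$$
The left side is eventually positive and the right side is eventually negative, a contradiction.

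*Recurrent classes.* A recurrent class of $J$ involves every agent and is a union of sets $\{\ell\}\times(C\cap V_\ell)$, where $C$ is a cell of $\ell$. If it meets a true cell, it contains all pairs $(k,\theta_0)$, and hence all of $T\cap V$. Otherwise it equals $F\cap V$.

If both were recurrent classes, no cell would be entirely deleted, so $V_k=\Theta_k$. Since the classes are closed, both sides would be sealed, with finite scores. By Assumption 3 one side would prevail, a contradiction. ∎

Fix a solution $(h,g)$. Let $\mathcal E$ be the recurrent class of $J$ and $\pi$ its stationary distribution. Put $\mathcal D=T^\circ\cup F^\circ$ if a side prevails, and $\mathcal D=V$ otherwise.

**Lemma 3 (Exponents and Their Perturbation).** *System (5) has a largest solution $u$. It is positive outside $S$ and is given by (6) when a side prevails. For $\eta\in(0,1)$ and $d'=(1-\eta/2)d$, there is a vector $u'\ge(1-\eta)u$, vanishing on $S$, such that:*

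1. *$u'\le d'+\mathcal Mu'$, with equality on $\mathcal D$ and strict inequality outside $\mathcal D$;*
2. *for $(k,\theta)\in\mathcal D$ and $\ell\in\mathcal N_k$, the minimum of $u'_\ell$ on $C_\ell(\theta)$ is attained exactly on $C_\ell(\theta)\cap\mathcal D_\ell$.*

*Proof:* The solutions of (5) form a closed set that contains $0$ and is stable under entrywise maxima. Since $\mathcal Mu\le\nabla R(0)u$, each solution is bounded above by the expected sum of $d$ until the irreducible chain $\nabla R(0)$ hits $S$. Hence a largest solution exists.

Suppose $X$ prevails. The minimum defining $u^\star$ is over a nonempty set, by irreducibility of $\nabla R(0)$. It is positive because $Y$ is sealed. The vector (6) has minimum $0$ on each $X_\ell$ and minimum $u^\star$ on each $Y_\ell$, attained throughout the respective cores. It therefore solves (5) with equality.

For any other solution $\tilde u$, put $a_k=\min_{Y_k}\tilde u_k$. Evaluating (5) on $Y_k^\circ$ gives $a\le B^\top a$, so $a$ is constant. Since $\min_{X_\ell}\tilde u_\ell\le0$, we get $\tilde u\le d+(1-f)a$. On $Y$ this implies $fa\le d$, so $a\le u^\star$. This proves (6).

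Next choose $\kappa>0$ smaller than every positive $b_{\ell k}$ and every positive $d_k(\theta)/4$. Define $u^\flat=0$ on $S$, and outside $S$ as follows.

- If neither side prevails, set $u^\flat=\kappa^{j+1}$ on the pairs deleted in round $j$.
- If $X$ prevails, set $u_k^\flat=\kappa^2$ on $(\Theta_k\cap X_k)\setminus X_k^\circ$, $u^\flat_k=\kappa$ on $Y_k^\circ$, and $u_k^\flat=2\kappa$ outside $\Theta_k$.

We claim that $u^\flat\le d/2+\mathcal Mu^\flat$, with equality on $\mathcal D$ and strict inequality elsewhere. Equality on $\mathcal D$ is immediate. Where $d>0$, we have $u^\flat<d/2$. A pair deleted in round $j\ge1$ in the first case has $\mathcal Mu^\flat\ge b_{\ell k}\kappa^j>\kappa^{j+1}$ for some $\ell\in\mathcal N_k$. In the second case, each remaining pair has $\theta\in Y_\ell$ for some $\ell\in\mathcal N_k$, so $\mathcal Mu^\flat\ge b_{\ell k}\kappa>\kappa^2$.

Thus $u\ge u^\flat>0$ outside $S$. Set $u'=(1-\eta)u+\eta u^\flat$. On the cells in property 2, $u$ is minimized at every point of $\mathcal D$, and $u^\flat$ exactly at those points. This gives property 2 and the equality in property 1. Concavity of $\mathcal M$ gives the strict inequality. ∎

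*Proof of Theorem 3:* We work with the steady-state trajectory
$$y_{i+1}=(1-\varepsilon)y_i+\varepsilon R(y_i)+\lambda_{i+1}.\tag{15}$$
Differences between entries of $y_i$ are stationary and integrable. All entries therefore have the same mean increment, which we write as $\varepsilon g_\varepsilon$. Any process that differs from an entry by a stationary integrable process has this mean increment too.

*Step 1: A lower comparison.* On $S$, put $z_i=y_i-h$, $\Lambda_i=\pi^\top z_i$, and
$$e_i=R(y_i)-h-g-Jz_i.$$
Since $R\ge R_S$ and $R_S$ is convex, $e_i\ge0$. The sequence $e_i$ is stationary and integrable. Because $\lambda_i=0$ on $S$,
$$z_{i+1}=J_\varepsilon z_i+\varepsilon(g+e_i),\qquad J_\varepsilon=(1-\varepsilon)I+\varepsilon J.\tag{16}$$
Multiplying by $\pi^\top$ and taking the mean increment gives
$$g_\varepsilon=g+\mathbb E\,\pi^\top e_0\ge g.\tag{17}$$

*Step 2: An upper comparison.* Let $\omega$ be the vector of expected hitting times of $\mathcal E$ under $J$. Thus $\omega=0$ on $\mathcal E$ and $\omega=1+J\omega$ on $S\setminus\mathcal E$. Fix a small $\eta>0$. Set $\chi=h+\eta\omega$ on $S$, set $\chi=h^{(Y)}$ on $Y^\circ$ if $X$ prevails over $Y$, and set $\chi=0$ elsewhere.

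The vector $R_{\mathcal D}(\chi)-\chi$ equals $g$ on $\mathcal E$, equals $g-\eta+O(\eta^2)$ on $S\setminus\mathcal E$, and equals $g_Y<g$ on $\mathcal D\setminus S$. Hence, for some $\sigma>0$,
$$R_{\mathcal D}(\chi)-\chi\le g-\sigma\mathbf 1_{\mathcal E^c}\quad\text{on }\mathcal D.\tag{18}$$

To absorb the noise, define entrywise
$$W_i=\sup_{n\ge0}\sum_{j=i-n+1}^i(\lambda_j+d').$$
This process is nonnegative, stationary, and does not depend on $\varepsilon$. It vanishes where $d=0$ and satisfies $\lambda_1\le W_1-W_0-d'$.

It is also integrable. The supremum of a random walk with integrable increments of negative mean is integrable when their positive part has a finite second moment [15]. Where $d>0$, the mean is $-\eta d/2$, and the moment condition follows from $\mathbb Ee^{\lambda}=1$.

Put
$$\varphi=\chi-u'/\varepsilon,\qquad\Delta_\varepsilon=R(\varphi+W_0)-\varphi-d'/\varepsilon.$$
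Bounding each logarithmic mean in (7) by its largest entry gives
$$\Delta_\varepsilon\le(u'-d'-\mathcal Mu')/\varepsilon+2\|\chi\|+\|W_0\|.$$
By Lemma 3, $\Delta_\varepsilon\to-\infty$ outside $\mathcal D$, and $\Delta_\varepsilon\to R_{\mathcal D}(\chi)-\chi$ on $\mathcal D$. Using (18) and dominated convergence,
$$E_\varepsilon:=\max\big(\Delta_\varepsilon-g+\sigma\mathbf 1_{\mathcal E^c}\big)^+\longrightarrow0\quad\text{in }L^1.$$

Let $U_i=\max(y_i-W_i-\varphi)$. Substituting $y_0\le\varphi+W_0+U_0$ and the bound on $\lambda_1$ into (15), and dropping the term $-\varepsilon W_0$, yields
$$y_1-W_1-\varphi\le U_0+\varepsilon\Delta_\varepsilon.$$
Let $\mathcal B$ be the event that the maximum $U_1$ is not attained on $\mathcal E$. Then $U_1-U_0\le\varepsilon(g-\sigma\mathbf 1_{\mathcal B}+E_\varepsilon)$, so
$$g_\varepsilon\le g-\sigma\,\mathbb P(\mathcal B)+\mathbb EE_\varepsilon.$$
Together with (17), this proves
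$$g_\varepsilon\to g,\qquad\mathbb P(\mathcal B)\to0,\qquad\mathbb E\,e_0\to0\text{ on }\mathcal E.\tag{19}$$

*Step 3: The limiting beliefs.* Center (16) and iterate it backward. By stationarity, in $L^1$,
$$z_1-\Lambda_1=\varepsilon\sum_{j\ge0}(J_\varepsilon^j-\mathbf 1\pi^\top)e_{-j}.\tag{20}$$
By Lemma 2, all eigenvalues of $J-I$ on the subspace $\{\pi^\top z=0\}$ have negative real part. In a fixed Lyapunov norm on that subspace, $J_\varepsilon$ has norm at most $1-c\varepsilon$ for some $c>0$ and all small $\varepsilon$. Hence $\varepsilon\sum_j\|J_\varepsilon^j-\mathbf 1\pi^\top\|$ stays bounded.

By (19), the columns indexed by $\mathcal E$ contribute a term to (20) that vanishes in $L^1$. The remaining columns contribute a nonnegative term, because $\pi$ vanishes there. That term is zero on $\mathcal E$, because $\mathcal E$ is closed. Therefore
$$y_1-\Lambda_1=h+o_p(1)\text{ on }\mathcal E,\qquad y_1-\Lambda_1\ge h-o_p(1)\text{ on }S.\tag{21}$$

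Outside $\mathcal B$, we have $U_1=\max_{\mathcal E}z_1$. Thus $U_1=\Lambda_1+o_p(1)$, and at every pair
$$y_1-\Lambda_1\le\chi-u'/\varepsilon+W_1+o_p(1).\tag{22}$$
Outside $S$, the right side tends to $-\infty$. On $S$, it equals $h+\eta\omega+o_p(1)$, and $\eta$ can be arbitrarily small. With (21), this shows that $y_1-\Lambda_1\to h$ in probability on $S$.

Since $\bar\mu_k\propto\exp(y_{k,1}-\lambda_{k,1})$, we obtain $\bar\mu_k\to\nu_k$, where $\nu_k\propto e^{h_k}$ on $S_k$. The argument applies to every solution of (14), so the solution of (4) is unique. This proves part 1.

*Step 4: The exponents.* Put $w=\varepsilon(\Lambda_1-y_1)$. These vectors are uniformly integrable by Lemma 1. By (22), $w\ge(1-\eta)u-o_p(1)$ for every small $\eta$. Hence
$$\mathbb E(u-w)^+\to0.\tag{23}$$
Step 3 also gives $\mathbb Ew\to0$ on $S$.

Taking the mean increment in (15) gives $\varepsilon g_\varepsilon=\varepsilon\,\mathbb E[R(y_1)-y_1]-d$. Moreover,
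$$\varepsilon\big(R(y_1)-y_1\big)\ge w-\mathcal Mw-\varepsilon\log H.$$
By concavity of $\mathcal M$,
$$\mathbb Ew\le d+\mathcal M(\mathbb Ew)+\varepsilon(g_\varepsilon+\log H).$$
Every limit point of $\mathbb Ew$ therefore solves (5), and so is at most $u$. Combining this with (23) and the identity $|w-u|=(w-u)+2(u-w)^+$ shows that $w\to u$ in $L^1$.

Finally,
$$\varepsilon\log\frac1{\bar\mu_k(\theta)}=w_k(\theta)-\min_\tau w_k(\tau)+o_p(1),$$
and $\min_\tau u_k(\tau)=0$. This proves part 2. ∎
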